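# NOISE THRESHOLDS FOR ESTIMATING THE CONDITIONAL DISTANCE BETWEEN SPARSELY OBSERVED GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

Peng and Müller (2008) cluster sparsely observed curves by the conditional expectation of their squared $L_2$ distance. They prove that it can be estimated consistently for a fixed Gaussian process and a fixed error variance $\sigma^2$. We show that a uniform version of this result requires a minimum amount of noise, and we find its exponent. The setting is a centered Gaussian process of mean square Hölder smoothness $\beta$, with uniform measurement times and Gaussian errors of known variance. The two subjects being compared have $m$ measurements each, and $n$ further subjects have $M\ge\max(m,2)$ each, with $m$ and $M$ fixed. For $\sigma=n^{-\gamma}$ and $m<M$, uniformly consistent estimation in mean square is possible if and only if $\gamma<\beta$. For $m=M$ the condition is $\gamma<\min(\beta,1/2)$. For $2\le m<M$ we determine the minimax risk, up to a logarithmic factor, for all $n$ and all $0<\sigma\le1$.

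*Key words and phrases.* Conditional distance, functional data analysis, measurement error, minimax lower bound, sparse design.

**1. Introduction.** Clustering and multidimensional scaling start from a matrix of dissimilarities. For curves seen at only a few times, these dissimilarities depend on a model learned from the whole sample, and so they carry estimation error. Consider data

$$Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le l\le n_i,\tag{1.1}$$

where the $X_i$ are independent copies of a process $X$ on $[0,1]$ and the errors have variance $\sigma^2$. Write $\mathbf T_i$ and $\mathbf Y_i$ for the times and measurements of subject $i$. In a study of online auctions, Peng and Müller (2008) introduced the distance $\tilde D$ given by

$$\tilde D^2(i,j)=\mathrm E\big(\|X_i-X_j\|^2\mid \mathbf T_i,\mathbf Y_i,\mathbf T_j,\mathbf Y_j\big),\tag{1.2}$$

where $\|\cdot\|$ is the $L_2$ norm. Their Theorem 2.1 shows that, under normality, inserting the smoothers of Yao, Müller and Wang (2005) gives a consistent estimate. The process and $\sigma$ are held fixed, and no rate is given.

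We ask how far that theorem can be made uniform. The error variance matters because (1.2) involves the inverse covariance matrix of $\mathbf Y_i$, whose smallest eigenvalue may equal $\sigma^2$. For exactly recorded data such as bids, nothing keeps $\sigma$ away from zero. It turns out that less noise makes the problem harder. The reason is that the target changes with $\sigma$: the conditional expectation exploits features of the process of size $\sigma$, and these features must then be learned.

The closest earlier results treat the error variance as a constant. Gajardo, Dai and Müller (2021) give convergence rates for estimated conditional distributions of trajectories and scores. Rates for the covariance itself are known for smooth trajectories [Cai and Yuan (2010)], for reduced rank models [Paul and Peng (2009)] and for general bivariate classes [Yan and Yao (2026)]. The usual perturbation bound for a matrix inverse transfers such rates to $\tilde D$ only if the covariance error is small compared with $\sigma^2$. That error is at least of order $n^{-1/2}$, so this route stops at $\sigma=n^{-1/4}$.

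We find that the true limit is $\sigma=n^{-\beta}$ when the other subjects have at least one more measurement than the two being compared. When all have the same number, the limit is $\sigma=n^{-\min(\beta,1/2)}$. The results are stated in Section 2. Section 3 describes the processes behind the lower bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

**2. Minimax risk of the conditional distance.**

2.1. *Definitions.* Let $\beta>0$ and let $r$ be the largest integer strictly below $\beta$. The class $\mathcal G_\beta$ consists of the centered Gaussian processes with $r$ mean square derivatives such that, for all $s,t$,

$$\operatorname{sd}X^{(l)}(t)\le1\quad(0\le l\le r),\qquad \operatorname{sd}\{X^{(r)}(s)-X^{(r)}(t)\}\le|s-t|^{\beta-r}.$$

In (1.1) the times are uniform on $[0,1]$, the errors are $N(0,\sigma^2)$ with known $\sigma\in(0,1]$, and all curves, times and errors are independent. Fix integers $M\ge2$ and $1\le m\le M$. Subjects 1 and 2 have $m$ measurements each, and $n\ge2$ further subjects have $M$ each.

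Let $C$ be the covariance kernel of $X$. For a tuple of times $\mathbf t$, put $\Sigma(\mathbf t)=C(\mathbf t,\mathbf t)+\sigma^2I$. Then

$$\tilde D^2(1,2)=v_1+v_2+\|\tilde X_1-\tilde X_2\|^2,\tag{2.1}$$

where

$$\begin{aligned}\tilde X_i(u)&=C(\mathbf T_i,u)^T\Sigma(\mathbf T_i)^{-1}\mathbf Y_i,\\ v_i&=\int\{C(u,u)-C(\mathbf T_i,u)^T\Sigma(\mathbf T_i)^{-1}C(\mathbf T_i,u)\}\,du.\end{aligned}\tag{2.2}$$

Peng and Müller display their distances by the s-stress criterion, a sum of squared errors in squared distances. We use the same loss and define

$$\mathcal R(n,\sigma)=\inf_{\hat D}\sup_{X\in\mathcal G_\beta}\mathrm E\{\hat D^2-\tilde D^2(1,2)\}^2,$$

where $\hat D$ may use the data of all $n+2$ subjects. Taking $\hat D=0$ shows that $\mathcal R\le12$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$ and $M$.

2.2. *Rates and thresholds.* Put

$$N=n\sigma^{1/\beta},\qquad k_*=\min(N^{1/2},\sigma^{-1/\beta}).$$

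Up to a constant, $N$ is the number of measurements in a window across which $X$ can change by $\sigma$. Define

$$\rho=\begin{cases}1,&N\le1,\\ N^{-2\beta/(2\beta+1)},&N>1,\ \beta\le1/2,\\ k_*^{(2\beta-1)/(2\beta+1)}N^{-2\beta/(2\beta+1)},&N>1,\ \beta>1/2.\end{cases}\tag{2.3}$$

THEOREM 2.1. *If $2\le m<M$, then for all $n\ge2$ and $0<\sigma\le1$,*

$$\rho\lesssim\mathcal R(n,\sigma)\lesssim\rho\log^6n.$$

*If $m=1$, the same upper bound holds, and $\mathcal R(n,\sigma)\gtrsim\min\{1,N^{-2\beta/(2\beta+1)}\}$.*

For $\sigma=n^{-\gamma}$ with $0\le\gamma\le\beta$, the rate is $\rho=n^{-\chi}$, with $\chi$ as follows.

| Range | Exponent $\chi$ |
|---|---|
| $\beta\le1/2$ | $2(\beta-\gamma)/(2\beta+1)$ |
| $\beta>1/2$, $\gamma\le\beta/3$ | $\{2\beta-(4-1/\beta)\gamma\}/(2\beta+1)$ |
| $\beta>1/2$, $\gamma\ge\beta/3$ | $(\beta-\gamma)/(2\beta)$ |

A second obstruction appears when no subject has more measurements than the two being compared.

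THEOREM 2.2. *If $m=M$, then for all $n\ge2$ and $0<\sigma\le1$,*

$$\rho+\min\Big(1,\frac1{n\sigma^2}\Big)\lesssim\mathcal R(n,\sigma)\lesssim\min\{\sigma^{-2}\rho\log^6n,\ N_*^{-\alpha}\log n\},$$

*where $N_*=\min(N,n\sigma^2)$ and $1/\alpha=22+11/\min(\beta,1/2)$.*

The exponent $\alpha$ has not been optimized. Its positivity is enough to locate the threshold, and the two theorems give the following at once.

COROLLARY 2.1. *Let $\gamma\ge0$. If $m<M$, then $\mathcal R(n,n^{-\gamma})\to0$ if and only if $\gamma<\beta$. If $m=M$, then $\mathcal R(n,n^{-\gamma})\to0$ if and only if $\gamma<\min(\beta,1/2)$.*

For $\beta=2$, one additional measurement on the other subjects moves the threshold from $\sigma=n^{-1/2}$ to $\sigma=n^{-2}$. For fixed $\sigma$ and any $m\le M$, the risk is $n^{-2\beta/(2\beta+1)}$ up to logarithms, as the covariance rates of Cai and Yuan (2010) would suggest.

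2.3. *Estimation.* The upper bounds rest on estimating $\Sigma(\mathbf t)$ in relative error. The empirical covariance of $k$ independent copies of $X$ approximates $\Sigma(\mathbf t)$, after adding $\sigma^2I$, with relative error of order $k^{-1/2}$, however ill-conditioned the matrix is. Using fewer copies at finer scales gives a small set of candidate kernels, from which one is selected by Hellinger tests.

This construction combines Maurey's sampling argument [Pisier (1981)] with the allocation used in multilevel Monte Carlo [Giles (2008)]. Describing a Gaussian law by its own samples, so as to avoid condition numbers, is also the idea of Ashtiani et al. (2020).

For $m<M$ the selected kernel can be inserted in (2.2). For $m=M$ that formula involves $M+1$ times, and $C(\mathbf T_i,u)$ needs a second estimate. We show that the first estimate confines $C(\cdot,u)$, to the required precision, to a much smaller set of candidates.

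**3. Least favorable processes.** Fix a $C^\infty$ function $\psi$ supported in $(0,1)$ with $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ on $[1/8,1/4]$. For an interval $I$, let $\psi_I$ be its affine copy on $I$, and call the image of $[1/8,1/4]$ the *core* of $I$. Throughout, $\kappa\in(0,1]$ is a small constant.

3.1. *A faint copy of a large component.* Let $I_1,\dots,I_4$ be the quarters of $[0,1]$, and take positive integers $k\le\sigma^{-1/\beta}\le J$. Divide the core of $I_2$ into equal intervals $A_1,\dots,A_k$, and $I_3$ into equal intervals $B_1,\dots,B_J$. Put $a=\kappa J^{-\beta}$. For independent standard normal $\zeta,\eta_1,\dots,\eta_k$ and signs $\theta_{jl}$, let

$$X_\theta=\kappa\zeta(\psi_{I_1}+\sigma\psi_{I_2})+\kappa\sigma\sum_l\eta_l\psi_{A_l}+\frac a{\sqrt k}\sum_{j,l}\theta_{jl}\eta_l\psi_{B_j}.\tag{3.1}$$

A measurement in $A_l$ has size $\sigma$, yet it carries a fixed amount of information about the large component $\zeta$. A second measurement in $B_j$ helps to remove $\eta_l$ from the first, provided that $\theta_{jl}$ is known.

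PROPOSITION 3.1. *Suppose that $na^2\le\sigma^2Jk^2$, and that $m\ge2$ or $k=1$. Then $\mathcal R(n,\sigma)\gtrsim a^2/(\sigma^2k)$.*

3.2. *A relation that uses all $M$ measurements.* Now divide $[0,1]$ into equal intervals $I_0,\dots,I_M$. For independent standard normal $\xi_0,\dots,\xi_{M-1}$ and a single sign $\theta$, let

$$X_\theta=\kappa\sum_{l=0}^M\xi_l\psi_{I_l},\qquad \xi_M=\xi_1+\dots+\xi_{M-1}+\theta a\xi_0,\tag{3.2}$$

where $a=\min(\sigma,n^{-1/2})$. A subject measured once in each of $I_1,\dots,I_M$ reveals $\theta a\xi_0$ up to noise of size $\sigma$. No measurement is then left for $I_0$, so the subject says nothing about $\theta$.

PROPOSITION 3.2. *If $m=M$, every estimator has risk $\gtrsim\min\{1,(n\sigma^2)^{-1}\}$ under one of the two processes (3.2).*

Both processes have rank $M$ and infinitely differentiable paths. Additional smoothness therefore cannot remove this obstruction.

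**4. Discussion.** No estimator of the conditional distance is consistent in mean square uniformly over $\mathcal G_\beta$ and $0<\sigma\le1$. The lower bounds are proved for the cross term $\langle\tilde X_1,\tilde X_2\rangle$, which is the part of (2.1) that survives the double centering of classical scaling. They persist if $v_1$ and $v_2$ are dropped from the distance, and also if the mean or $\sigma$ is unknown.

The upper bounds use a known mean, known $\sigma$ and $\beta$, and uniform times. The estimators search over large finite sets, and we do not claim that local linear smoothing or any fast algorithm reaches the thresholds. For $m=M$, and for $m=1$ with $\beta>1/2$, we have determined the threshold and the rate at fixed noise, but not the exact exponent in between.

## APPENDIX

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and Lebesgue measure, and KL for the Kullback–Leibler divergence.

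**Lower bounds.** Under a process $X_\theta$, let $P_\theta$ be the law of the data of the $n$ further subjects. Let $Q_\theta$ be that of subjects 1 and 2, and put $G_\theta=\langle\tilde X_1,\tilde X_2\rangle$. The following is a form of Assouad's lemma.

LEMMA A.1. *Let $\theta$ range over $\{-1,1\}^d$, and let $E_1,\dots,E_d$ be disjoint events determined by $(\mathbf T_1,\mathbf T_2)$. Suppose that whenever $\theta,\theta'$ differ only in coordinate $\nu$,*

$$\mathrm{KL}(P_\theta,P_{\theta'})\lesssim1,\qquad\int_{E_\nu}(G_\theta-G_{\theta'})^2\min(dQ_\theta,dQ_{\theta'})\ge\delta/d.$$

*Then every estimator has risk $\gtrsim\delta$ under some $\theta$.*

PROOF. Replacing $\mathbf Y_1$ by $-\mathbf Y_1$ preserves the law of the data and increases (2.1) by $4G_\theta$. Let $4\hat G$ be the corresponding increase of $\hat D^2$. Then $\mathrm E_\theta(\hat G-G_\theta)^2$ is at most the risk of $\hat D^2$. For $\theta,\theta'$ as in the statement,

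$$\mathrm E_\theta1_{E_\nu}(\hat G-G_\theta)^2+\mathrm E_{\theta'}1_{E_\nu}(\hat G-G_{\theta'})^2\ge\frac\delta{2d}\int\min(dP_\theta,dP_{\theta'}).$$

The last integral is at least $\frac12\exp\{-\mathrm{KL}(P_\theta,P_{\theta'})\}$ [Tsybakov (2009), Lemma 2.6]. Sum over $\nu$ and average over $\theta$. □

Each of (3.1) and (3.2) consists of boundedly many families of disjointly supported bumps. A bump on $I$ has a coefficient with standard deviation $\lesssim\kappa|I|^\beta$. Hence these processes lie in $\mathcal G_\beta$ when $\kappa$ is small.

PROOF OF PROPOSITION 3.1. First let $m\ge2$ and use (3.1). For covariance matrices $\Sigma,\Sigma'\succeq\sigma^2I$ with difference $F$, the symmetrized divergence of the two normal laws is

$$\tfrac12\operatorname{tr}(\Sigma^{-1}F\Sigma'^{-1}F)\le|F|^2/(2\sigma^4).$$

Reversing $\theta_{jl}$ changes $C$ by at most $2\sigma a/\sqrt k$ on $A_l\times B_j$ and by at most $2a^2/k$ on $B_j\times(I_3\setminus B_j)$. It changes nothing outside these sets and their transposes. Since $a\le\sigma$,

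$$\mathrm{KL}(P_\theta,P_{\theta'})\lesssim\frac n{\sigma^4}\Big(\frac1{Jk}\frac{\sigma^2a^2}k+\frac1J\frac{a^4}{k^2}\Big)\lesssim\frac{na^2}{\sigma^2Jk^2}\le1.$$

Let $E_{jl}$ be the event that $T_{11}$ and $T_{12}$ lie in the cores of $A_l$ and $B_j$, the other times of subject 1 lie in $I_4$, and all times of subject 2 lie in the core of $I_1$. Its probability is $\asymp1/(Jk)$.

Put $g=\kappa(\psi_{I_1}+\sigma\psi_{I_2})$ and $\tilde\zeta_i=\mathrm E(\zeta_i\mid\mathbf T_i,\mathbf Y_i)$. On $E_{jl}$ we have $\tilde X_2=\tilde\zeta_2g$, where $\tilde\zeta_2$ does not depend on $\theta$ and has variance $m\kappa^2/(m\kappa^2+\sigma^2)\asymp1$. Because $\int\psi=0$, we also have $\langle X_\theta,g\rangle=\|g\|^2\zeta$. Thus $G_\theta=\|g\|^2\tilde\zeta_1\tilde\zeta_2$.

On the same event, $Y_{11}$ and $Y_{12}$ have variances $s_1=(1+2\kappa^2)\sigma^2$ and $s_2=\sigma^2+a^2$. Their covariance is $\theta_{jl}s_3$, where $s_3=\kappa\sigma a/\sqrt k$. The other measurements of subject 1 are pure noise. Therefore

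$$\tilde\zeta_1=\frac{\kappa\sigma(s_2Y_{11}-\theta_{jl}s_3Y_{12})}{s_1s_2-s_3^2}.$$

Reversing $\theta_{jl}$ changes this by an amount $\asymp a|Y_{12}|/(\sigma^2\sqrt k)$. Under both signs the eigenvalues of $\Sigma(\mathbf T_1)$ lie in $[\sigma^2,4\sigma^2]$, so both densities of $\mathbf Y_1$ exceed a constant times the $N(0,\sigma^2I)$ density. Lemma A.1 applies with $\delta\asymp a^2/(\sigma^2k)$.

For $m=k=1$, use instead $X_\theta=\zeta g_\theta$ with $g_\theta=\kappa\psi_{I_1}+a\sum_j\theta_j\psi_{B_j}$. Conditioning on the scores $\zeta_i$ gives $\mathrm{KL}\lesssim na^2/(\sigma^2J)\le1$. Let $E_j$ place $T_{11}$ and $T_{21}$ in the cores of $B_j$ and $I_1$. On $E_j$ the law $Q_\theta$ is free of $\theta$, as is $\|g_\theta\|$, and

$$G_\theta=\theta_j\|g_\theta\|^2\tilde\zeta_2\,aY_{11}/(a^2+\sigma^2).$$

Lemma A.1 applies with $\delta\asymp a^2/\sigma^2$. □

PROOF OF PROPOSITION 3.2. Given the times, the data of one subject involve at most $M$ of $\xi_0,\dots,\xi_M$. If $\xi_0$ or $\xi_M$ is omitted, the law of the remaining coefficients is free of $\theta$. If another is omitted, then $\xi_M$ given the rest is normal with variance 1, and its two possible means differ by $2a\xi_0$. Hence $\mathrm{KL}(P_1,P_{-1})\le2na^2\le2$.

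Let $E_1$ place $T_{1l}$ in the core of $I_l$ for each $l$, and all times of subject 2 in the core of $I_0$. Its probability is $\asymp1$. On $E_1$ the law $Q_\theta$ is free of $\theta$, and

$$G_\theta=\theta\kappa^2\|\psi_{I_0}\|^2\,\mathrm E(\theta\xi_0+a\xi_M\mid\mathbf Y_1)\,\mathrm E(\xi_0\mid\mathbf Y_2),$$

where each expectation concerns that subject's own coefficients. Neither expectation, as a function of the data, depends on $\theta$. The second has variance $\asymp1$.

The statistic $Y_{1M}-\sum_{l<M}Y_{1l}$ equals $\kappa a\theta\xi_0$ plus noise of variance $M\sigma^2$. Its covariance with $\theta\xi_0+a\xi_M$ is $\kappa a(1+a^2)$. So the first expectation has variance at least $\kappa^2a^2/(\kappa^2a^2+M\sigma^2)$. Apply Lemma A.1 with $d=1$ and $\delta\asymp a^2/\sigma^2$. □

**Fitting in relative error.** Since $\mathcal R\le12$ and $\rho\ge1/n$, we may assume for the upper bounds that $n$ is large and $N>1$. For a second symmetric kernel $C'$, put $\Sigma'(\mathbf t)=C'(\mathbf t,\mathbf t)+\sigma^2I$. For tuples of length at most $M$, define

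$$e(\mathbf t)=\min\{1,|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}|\},$$

with the matrices evaluated at $\mathbf t$. Deleting a time restricts a quadratic form to a subspace, so it does not increase $e$. If $e(\mathbf t)<1$, then

$$|x^T(\Sigma'-\Sigma)y|\le e(\mathbf t)(x^T\Sigma x)^{1/2}(y^T\Sigma y)^{1/2}.\tag{A.1}$$

In particular, $e\le1/2$ implies $\Sigma/2\preceq\Sigma'\preceq3\Sigma/2$.

For positive definite $\Sigma'$, the Hellinger affinity of $N(0,\Sigma)$ and $N(0,\Sigma')$ is $\prod\{2\sqrt\lambda/(1+\lambda)\}^{1/2}$, taken over the eigenvalues $\lambda$ of $\Sigma^{-1}\Sigma'$. Their Hellinger distance $H$ therefore satisfies

$$H^2\asymp e^2(\mathbf t).\tag{A.2}$$

We use a result of Le Cam and Birgé [see Birgé (2006)]. Given a finite set $\mathcal Q$ of laws and $n$ independent observations from a law $P$, there is an estimator $\hat Q\in\mathcal Q$ such that, for a universal constant $c$,

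$$\mathrm EH^2(P,\hat Q)\le c\Big\{\min_{Q\in\mathcal Q}H^2(P,Q)+\frac{1+\log\#\mathcal Q}n\Big\}.\tag{A.3}$$

LEMMA A.2. *From $\lfloor n/3\rfloor$ of the further subjects one can construct the covariance $C'$ of a process in $\mathcal G_\beta$ such that*

$$\mathrm E\int_{[0,1]^M}e^2(\mathbf t)\,d\mathbf t\lesssim\rho\log^4n.$$

PROOF. Let $J_0=\lceil\sigma^{-1/\beta}\rceil\asymp n/N$. Let $X^{[j]}$ be the piecewise Taylor polynomial of $X$ of degree $r$ on $2^jJ_0$ equal intervals. Then $\operatorname{sd}\{X(t)-X^{[j]}(t)\}\le\sigma2^{-j\beta}$. Put $W_0=X^{[0]}$ and $W_j=X^{[j]}-X^{[j-1]}$. Since $\Sigma\succeq\sigma^2I$ and $\mathrm E|\Sigma^{-1/2}X(\mathbf t)|^2\le M$,

$$\mathrm E|\Sigma^{-1/2}W_j(\mathbf t)|^2\lesssim2^{-2j\beta},\qquad j\ge0.$$

For a kernel $F$, let $\|F\|_C^2=\int|\Sigma^{-1/2}F(\mathbf t,\mathbf t)\Sigma^{-1/2}|^2d\mathbf t$. Gaussian fourth moments and the Cauchy–Schwarz inequality give

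$$\mathrm E\|W_j\otimes W_l\|_C^2\lesssim x^{-2\beta},\qquad x=2^{j+l}.\tag{A.4}$$

Now $C=\sum_{j,l}C_{jl}$ with $C_{jl}=\mathrm E(W_j\otimes W_l)$. The terms with $x^{-2\beta}<\rho$ have total norm $\lesssim\sqrt\rho\log n$, and we drop them. Each of the $O(\log^2n)$ other terms has two descriptions.

(a) It is a piecewise polynomial kernel with $O(J_0^2x)$ bounded coefficients.

(b) By (A.4), the average of $\lceil\rho^{-1}x^{-2\beta}\rceil$ independent copies of $W_j\otimes W_l$ has mean squared distance $\lesssim\rho$ from $C_{jl}$. The copies are specified by $O(J_0\rho^{-1}x^{1-2\beta})$ coefficients of bounded variance. By Markov's inequality, some realization has distance $\lesssim\sqrt\rho$ and all coefficients bounded by a fixed power of $n$.

We use the shorter description. Its length is $\lesssim n\rho$, because

$$\min(J_0x,\rho^{-1}x^{1-2\beta})\lesssim N\rho\qquad\text{for }1\le x\le\rho^{-1/(2\beta)}.$$

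Indeed, if $\beta\le1/2$, the second entry is at most $\rho^{-1/(2\beta)}=N\rho$. If $\beta>1/2$ and $k_*=N^{1/2}$, it is at most $\rho^{-1}=N\rho$. In the remaining case, take the geometric mean of the entries with weights $1-1/(2\beta)$ and $1/(2\beta)$. It equals $J_0^{1-1/(2\beta)}\rho^{-1/(2\beta)}\asymp N\rho$.

We have $\|F\|_C\le M\sigma^{-2}\sup|F|$ and $\sigma>n^{-\beta}$. So rounding all coefficients to a grid whose mesh is a suitable fixed power of $1/n$ adds an error of at most $\sqrt\rho$. Add the terms and symmetrize. This gives a set of kernels, not depending on $C$, with log cardinality $\lesssim n\rho\log^3n$. For every $C$ it contains an $F$ with $\|F-C\|_C\lesssim\sqrt\rho\log^2n$.

Associate with $F$ the law of $(\mathbf T,\mathbf Y)$ with uniform times and Gaussian conditional covariance $F(\mathbf T,\mathbf T)+\sigma^2I$. Where this matrix is not positive definite, so that $e=1$, use $I$ instead. By (A.2), Hellinger balls of radius $\lesssim\sqrt\rho\log^2n$ around these laws cover the model. Pick one law of the model from each ball that meets it, and apply (A.3) and (A.2). □

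Given $C'$ as above and a bounded kernel $\hat g$, define a plug-in estimator as follows. In (2.2), replace $\Sigma$ by $\Sigma'$, $C(u,u)$ by $C'(u,u)$, and $C(\mathbf T_i,u)$ by $\hat g(\mathbf T_i,u)$. Truncate the resulting value of (2.1) to $[0,c_0\log n]$, where $c_0$ is a large constant. Put

$$\Delta^2(\mathbf t)=\int|\Sigma(\mathbf t)^{-1/2}(\hat g-C)(\mathbf t,u)|^2du.$$

LEMMA A.3. *For fixed $C'$ and $\hat g$, the risk of the plug-in estimator is*

$$\lesssim\frac1n+\log^2n\int_{[0,1]^m}\big[e^2(\mathbf t)+\min\{1,\Delta^2(\mathbf t)\}\big]d\mathbf t.$$

PROOF. The vectors $z_i=\Sigma(\mathbf T_i)^{-1/2}\mathbf Y_i$ are standard normal and independent of the times. For one subject, write $\varphi(u)=\Sigma^{-1/2}C(\mathbf T_i,u)$, so that $|\varphi(u)|\le1$ and $\tilde X_i=\varphi^Tz_i$. Thus $\tilde D^2\le2+2|z_1|^2+2|z_2|^2$. Truncating the target in the same way therefore costs $O(1/n)$.

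Put $\hat\varphi(u)=\Sigma^{-1/2}\hat g(\mathbf T_i,u)$ and $\Psi=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$. The estimator replaces $\varphi^Tz_i$ by $\hat\varphi^T\Psi z_i$, and $\int|\varphi|^2$ by $\int\hat\varphi^T\Psi\hat\varphi$. If $e\le1/2$ and $\Delta\le1$ at $\mathbf T_i$, then $|\Psi-I|\le2e$. The two replacements then have errors $\lesssim(e+\Delta)|z_i|$ in $L_2$ and $\lesssim e+\Delta$. Also, $|C'(u,u)-C(u,u)|\le2e(u)$ for all $u$.

When $e\le1/2$ and $\Delta\le1$ for both subjects, the error in (2.1) is therefore

$$\lesssim(1+|z_1|^2+|z_2|^2)\sum_{i=1}^2(e+\Delta)(\mathbf T_i)+\int e(u)\,du.$$

Otherwise the truncated quantities differ by at most $c_0\log n$. By Markov's inequality, that case has probability at most a constant times the integral in the statement. □

PROOF OF THEOREM 2.1. For the lower bounds, which we prove for all $N>0$, take $k=\lfloor k_*\rfloor$ if $m\ge2$, $\beta>1/2$ and $N>1$. Take $k=1$ otherwise. Put

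$$x=\max(1,N/k^2)^{1/(2\beta+1)},\qquad J=\lceil x\sigma^{-1/\beta}\rceil.$$

Then $na^2/(\sigma^2Jk^2)\le Nx^{-2\beta-1}/k^2\le1$. Proposition 3.1 gives $\mathcal R\gtrsim x^{-2\beta}/k$, which has the stated order.

For the upper bound, take $C'$ from Lemma A.2 and $\hat g=C'$. If $\mathbf t\in[0,1]^m$ and $e(\mathbf t)\le1/2$, then

$$|\Sigma(\mathbf t)^{-1/2}(C'-C)(\mathbf t,u)|\le3e(\mathbf t,u).$$

When $e(\mathbf t,u)<1$, this follows from (A.1). Otherwise it holds because the left side is at most $\sqrt{3/2}+1$. As $m+1\le M$, Lemmas A.2 and A.3 complete the proof. □

**Equal numbers of measurements.** Fix $C'$ as in Lemma A.2. Let $Y(t)$ denote $X(t)$ plus its own independent error. For $\mathbf s\in[0,1]^{M-1}$, regress $Y(t)$ on $Y(\mathbf s)$ *under $C'$*. Let $b_{\mathbf s}(t)$ be the coefficient vector and $\tau_{\mathbf s}(t)$ the residual standard deviation. The errors alone show that

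$$\tau_{\mathbf s}^2(t)\ge\sigma^2\{1+|b_{\mathbf s}(t)|^2\}.\tag{A.5}$$

Put $Z_{\mathbf s}(t)=\{Y(t)-b_{\mathbf s}(t)^TY(\mathbf s)\}/\tau_{\mathbf s}(t)$. Unless stated otherwise, moments are taken under the true kernel $C$. Let $\zeta$ be a linear functional of $X$ with variance at most 1, and put $g(t)=\operatorname{cov}\{\zeta,X(t)\}$. Then

$$g(t)=b_{\mathbf s}(t)^Tg(\mathbf s)+\tau_{\mathbf s}(t)u_{\mathbf s}(t),\qquad u_{\mathbf s}(t)=\operatorname{cov}\{\zeta,Z_{\mathbf s}(t)\}.\tag{A.6}$$

Let $\mathbf s^-$ be $\mathbf s$ without its first entry, and define

$$\Gamma_{\mathbf s}=\{t:e(\mathbf s,t)\le1/2\},\qquad\delta_{\mathbf s}^2=\int e^2(\mathbf s,t)\,dt+\iint e^2(\mathbf s^-,t,t')\,dt\,dt'.$$

Note that $|\Gamma_{\mathbf s}^c|\le4\delta_{\mathbf s}^2$, and that $|u_{\mathbf s}|\le\operatorname{sd}Z_{\mathbf s}\le\sqrt2$ on $\Gamma_{\mathbf s}$.

LEMMA A.4. *For each $\mathbf s$ and integer $k\ge1$, there is a subspace $\mathcal U_{\mathbf s}\subset L_2$ of dimension $\lesssim k\log n$, depending on $C'$ but not on $C$ or $\zeta$, such that*

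$$\inf_{U\in\mathcal U_{\mathbf s}}\|u_{\mathbf s}1_{\Gamma_{\mathbf s}}-U\|^2\lesssim(k^{-1}+\delta_{\mathbf s})\log n.$$

PROOF. We omit the subscript $\mathbf s$. Let $\Omega$ and $\Omega'$ be the covariance kernels of $\{X(t)-b(t)^TY(\mathbf s)\}/\tau(t)$ under $C$ and $C'$. Off the diagonal they are the covariances of $Z$. We have $|\Omega'|\le1$ everywhere and $|\Omega|\le2$ on $\Gamma^2$. These kernels involve $M+1$ times, and we must compare them using only $M$ at once.

Let $c(t)$ be the coefficient of $Y(s_1)$ in $Z(t)$. By (A.5), $|c|\le1/\sigma$. Partition $[0,1]$ into the $O(\log n)$ sets $\{|c|\le1\}$ and $\{2^{j-1}<|c|\le2^j\}$, $j\ge1$. We claim that for distinct $t,t'\in\Gamma$ in the same set,

$$|\Omega(t,t')-\Omega'(t,t')|\lesssim e(\mathbf s,t)+e(\mathbf s,t')+e(\mathbf s^-,t,t').\tag{A.7}$$

This is trivial if the last term equals 1, so suppose that it is smaller.

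On the first set, write $Z(t)=Z^0(t)+c(t)Y(s_1)$, and likewise for $t'$. All summands have bounded variance. Each of the four resulting covariances involves only one of the three tuples in (A.7), so (A.1) applies.

On any other set, $\lambda=c(t)/c(t')$ satisfies $1/2\le|\lambda|\le2$, and $Z(t)-\lambda Z(t')$ does not involve $Y(s_1)$. Apply (A.1) to the three variances in

$$2\lambda\operatorname{cov}\{Z(t),Z(t')\}=\operatorname{var}Z(t)+\lambda^2\operatorname{var}Z(t')-\operatorname{var}\{Z(t)-\lambda Z(t')\}.$$

This proves (A.7).

For each set $A$ of the partition it follows that $\|\Omega1_{\Gamma^2}-\Omega'\|_{L_2(A^2)}\lesssim\delta$. The operator $\Omega'$ on $L_2(A)$ is nonnegative and has trace at most 1. If a unit vector $\phi\in L_2(A)$ is orthogonal to its first $k$ eigenfunctions, the Cauchy–Schwarz inequality for covariances gives

$$\langle\phi,u1_\Gamma\rangle^2\le\iint_{\Gamma^2}\phi(t)\Omega(t,t')\phi(t')\,dt\,dt'\lesssim k^{-1}+\delta.$$

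Let $\mathcal U$ be the span of these eigenfunctions over all $A$, and sum the errors. □

PROOF OF THEOREM 2.2. The lower bound $\rho$ follows as in Theorem 2.1, since Proposition 3.1 allows $m=M$. The other lower bound is Proposition 3.2.

For the first upper bound, take $\hat g=C'$. Since $|(C'-C)(t,u)|\le2e(t,u)$,

$$\Delta^2(\mathbf t)\le4\sigma^{-2}\sum_l\int e^2(t_l,u)\,du,$$

and Lemmas A.2 and A.3 apply.

For the second upper bound, note that $\mathcal G_\beta\subset\mathcal G_{1/2}$ when $\beta>1/2$. We may thus assume $\beta\le1/2$, so that $N=N_*\le n\sigma^2$. Put $q=N^\alpha$. The bound is trivial unless $q\ge\log n$, which we now assume. We shall show that $\mathcal R\lesssim1/q$. Set

$$p=q^{-3},\qquad L=\lceil q^5\rceil,\qquad k=\lceil q^9\rceil,\qquad J=\lceil q^{2/\beta}\rceil.$$

Split the further subjects into three groups of size $\lfloor n/3\rfloor$, and obtain $C'$ from the first. As $\rho=q^{-22}$, Lemma A.2 gives

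$$\mathrm E\int e^2(\mathbf t)\,d\mathbf t\lesssim q^{-18}.\tag{A.8}$$

Below, $\mathbf S$ is uniform on $[0,1]^{M-1}$, and $P_{\mathbf S}$ is probability over $\mathbf S$ with $C'$ fixed.

*Step 1: removing times where the fit is poor.* For each $t$, take the subjects of the second group with $|T_{iM}-t|\le\sigma^{1/\beta}$. For each of them compute $Z_{\mathbf s}(t)$, using its first $M-1$ times as $\mathbf s$ and $Y_{iM}$ in place of $Y(t)$. Let $\mathcal V$ be the set of $t$ for which at most a fraction $p/20$ of these values exceed $q$ in absolute value.

Given the times, each value is centered normal. By smoothness and (A.5), its standard deviation is within 1 of $\operatorname{sd}Z_{\mathbf s}(t)$. So the exceedance probability $\pi(t)$ satisfies

$$\tfrac12P_{\mathbf S}\{\operatorname{sd}Z_{\mathbf S}(t)>3q\}\le\pi(t)\le P_{\mathbf S}\{e(\mathbf S,t)>1/2\}+2\exp(-q^2/18).\tag{A.9}$$

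The number of subjects used is binomial with mean $\gtrsim N$, and $Np^2\ge\log^2n$. By the Chernoff and Hoeffding bounds, the observed fraction is within $p/40$ of $\pi(t)$ except with probability $O(n^{-2})$. With (A.8), (A.9) and Markov's inequality, this gives

$$\mathrm E|\mathcal V^c|\lesssim p,\qquad P\{t\in\mathcal V,\ \pi(t)>p/10\}\lesssim n^{-2}\quad\text{for each }t.\tag{A.10}$$

*Step 2: a small set of candidates for $g$.* Let $w(t)\ge\sigma$ be the lower $p$-quantile of $\tau_{\mathbf S}(t)$, so that

$$P_{\mathbf S}\{\tau_{\mathbf S}(t)<w(t)\}\le p\le P_{\mathbf S}\{\tau_{\mathbf S}(t)\le w(t)\}.$$

Put $\|f\|_w^2=\int_{\mathcal V}f^2/w^2$. Draw independent copies $\mathbf S_1,\dots,\mathbf S_L$ of $\mathbf S$. This randomization is harmless because the loss is convex. Abbreviate the subscript $\mathbf S_\ell$ to $\ell$, and let $\mathcal I(t)=\{\ell:\tau_\ell(t)\le w(t)\}$.

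Call $t$ *regular* if more than half of the $\ell\in\mathcal I(t)$ have $\operatorname{sd}Z_\ell(t)\le3q$. Suppose that $\pi(t)\le p/10$. By (A.9), each $\ell$ violates this inequality with probability at most $p/5$. Since $Lp\ge\log^2n$, Chernoff's bound shows that, except with probability $O(n^{-2})$, there are at most $Lp/4$ violations and $\#\mathcal I(t)\ge3Lp/4$. By (A.10) and Fubini's theorem, the irregular points of $\mathcal V$ have expected measure $O(n^{-2})$.

Let $\mathcal F$ consist of the functions

$$f(t)=\operatorname*{median}_{\ell\in\mathcal I(t)}\{b_\ell(t)^T\vartheta_\ell+\tau_\ell(t)U_\ell(t)\},$$

truncated to $[-1,1]$, with value 0 if $\mathcal I(t)$ is empty. Here $\vartheta_\ell$ ranges over a $\sigma q^{-4}$-net of $[-1,1]^{M-1}$. The function $U_\ell$ ranges over a $q^{-4}$-net of the ball of radius 2 in $\mathcal U_\ell$, with values then truncated to $[-2,2]$. Thus $\log\#\mathcal F\lesssim Lk\log^2n\lesssim q^{16}$.

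Let $f^*\in\mathcal F$ use the $\vartheta_\ell$ closest to $g(\mathbf S_\ell)$ and the $U_\ell$ closest to $u_\ell1_{\Gamma_\ell}$. By (A.5) and (A.6), term $\ell$ of its median differs from $g(t)$ by at most $w(t)\{q^{-4}+|U_\ell-u_\ell|(t)\}$. Consequently $|f^*-g|/w$ is at most

- $q^{-4}+\max_\ell|U_\ell-u_\ell|$ at regular points of $\bigcap_\ell\Gamma_\ell$;
- $6q$ at all regular points;
- $2/\sigma$ everywhere.

By (A.8), $\mathrm E\delta_\ell^2\lesssim q^{-18}$. Lemma A.4 now yields

$$\mathrm E\|f^*-g\|_w^2\lesssim L\{q^{-8}+(k^{-1}+q^{-9})\log n\}+q^2Lq^{-18}+\sigma^{-2}n^{-2}\lesssim p.\tag{A.11}$$

*Step 3: selection.* Divide $[0,1]$ into equal intervals $I_1,\dots,I_J$. Fix $j$, take $\zeta=\zeta_j=J\int_{I_j}X$, and write $g_j$ for the corresponding $g$. In the third group, the variables $V_i=J1\{T_{i1}\in I_j\}Y_{i1}Y_{i2}$ satisfy $\mathrm E(V_i\mid T_{i2})=g_j(T_{i2})$. Given the times, they have subexponential norm $\lesssim J$. Let $\hat f_j$ minimize over $\mathcal F$ the criterion

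$$\|f\|_w^2-\frac2{\lfloor n/3\rfloor}\sum_iV_i\,(f1_{\mathcal V}/w^2)(T_{i2}),$$

whose conditional mean is $\|f-g_j\|_w^2-\|g_j\|_w^2$.

The function $(f-f^*)1_{\mathcal V}/w^2$ is bounded by $2\sigma^{-2}$ and has $L_2$ norm at most $\sigma^{-1}\|f-f^*\|_w$. For $x>0$, put $y=(x+\log\#\mathcal F)/(n\sigma^2)$. Apply Bernstein's inequality and a union bound. With probability at least $1-2\exp(-x)$, for all $f\in\mathcal F$, the difference between the criteria at $f$ and $f^*$ deviates from its mean by $\lesssim J(\|f-f^*\|_w\sqrt y+y)$. On this event,

$$\|\hat f_j-g_j\|_w^2\lesssim\|f^*-g_j\|_w^2+J^2y.$$

Integrating over $x$ and using (A.11),

$$\mathrm E\|\hat f_j-g_j\|_w^2\lesssim p+J^2q^{16}/(n\sigma^2)\lesssim p.\tag{A.12}$$

*Step 4: the distance.* Put $\hat g(t,u)=\hat f_j(t)$ for $u\in I_j$. For such $u$,

$$|\Sigma^{-1/2}\{g_j(\mathbf t)-C(\mathbf t,u)\}|^2\le\operatorname{var}\{\zeta_j-X(u)\}\le J^{-2\beta}\le p.$$

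Write $\mathbf t_{-l}$ for $\mathbf t$ without $t_l$. Consider the $\mathbf t\in[0,1]^M$ with $e(\mathbf t)\le1/2$ such that $t_l\in\mathcal V$ and $\tau_{\mathbf t_{-l}}(t_l)\ge w(t_l)$ for every $l$. By (A.8), (A.10) and the definition of $w$, the remaining $\mathbf t$ have expected measure $\lesssim p$.

The diagonal entries of $\Sigma'^{-1}$ are $\tau_{\mathbf t_{-l}}^{-2}(t_l)$. For the $\mathbf t$ under consideration, therefore,

$$\Sigma^{-1}\preceq\tfrac32\Sigma'^{-1}\preceq\tfrac32M\operatorname{diag}\{w^{-2}(t_l)\},$$

and so

$$\Delta^2(\mathbf t)\lesssim p+\frac1J\sum_{j,l}\frac{(\hat f_j-g_j)^2(t_l)}{w^2(t_l)}.$$

By (A.12), $\mathrm E\int\min(1,\Delta^2)\lesssim p$. Lemma A.3 gives $\mathcal R\lesssim1/n+p\log^2n\lesssim1/q$. □
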